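\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\clH}{\overline{\mathcal H}}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\title{What Do Residuals Buy a Sigmoid Network?\\ One Sixth of a Derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Norm-based covering bounds look alike for residual and chain-like networks, which suggests that residual connections add no hypothesis complexity. We study the hypothesis spaces themselves, with no limit on depth or width, and find that for the sigmoid they differ. Chain-like $\tanh$ networks with a bounded product of spectral norms have smoothness exponent exactly $7/6$: they lie in a ball of the Sobolev space $H^{7/6}$, and they approximate a ball of $C^s$ for every $s>7/6$. Their log covering number in $L^2([0,1]^d)$ is therefore $\eps^{-6d/7+o(1)}$. Residual $\tanh$ networks with nonexpansive blocks approximate every $1$-Lipschitz map, and their log covering number has order $\eps^{-d}$. We deduce learning rates for both classes. We also give a task on which a small residual network has a margin that chain-like networks of any size can match only with an exponentially large norm product. Finally, we characterize the activations for which each architecture is universal for $1$-Lipschitz maps. For chain-like networks and an activation $\sigma$ with Lipschitz constant one, this happens exactly when one of the weights $1\pm\sigma'$ is not doubling.
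\end{abstract}

\section{Introduction}

Residual connections \cite{resnet} appear in most deep architectures, and the product of the spectral norms of the weight matrices appears in many of their generalization bounds. He, Liu and Tao \cite{hlt} asked whether residual connections make the hypothesis space more complex. Their covering bound treats a weight matrix in the same way whether it lies in the chain-like part of the network (the stem) or in a residual connection (a vine). They inferred that identity vines may cost nothing, and they left open how the stem and the vines influence each other.

Upper bounds alone cannot decide this question, so we compare the hypothesis spaces directly. Fix a bound $P$ on the norm product and let the depth and width be arbitrary. A chain-like network is then $P$-Lipschitz. The same guarantee is available for residual networks built from the standard nonexpansive blocks, in which the nonlinear branch partly cancels the identity. For ReLU, recent work shows that chain-like networks already approximate all $P$-Lipschitz maps \cite{goujon,murari26}. In that case residuals add nothing in the limit, and the norm product says no more than the Lipschitz constant.

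Our main result is that the sigmoid behaves differently, by an amount that can be computed exactly. For chain-like $\tanh$ networks, the norm product controls $7/6$ derivatives in $L^2$, uniformly in depth and width, and it controls no more. For residual $\tanh$ networks only the Lipschitz constant is controlled. The log covering numbers are
\[
(P/\eps)^{6d/7+o(1)}\quad\text{(chain-like)}\qquad\text{and}\qquad \Theta\big((P/\eps)^{d}\big)\quad\text{(residual)}.
\]
The gap comes entirely from cancellation between the stem and the vines. If vines are charged by the triangle inequality, as in \cite{hlt}, then for every nonaffine Lipschitz activation they leave the closed hypothesis space unchanged.

Two tools give these results. The first is a duality theorem, which describes the hypothesis space through the quadratic forms that the activation contracts. The second is a sharp inequality: composition with $\tanh$ contracts the $\dot H^{7/6}$ seminorm on the line. The duality theorem also classifies all Lipschitz activations. Chain-like networks are universal for $1$-Lipschitz maps with ReLU or softplus, and are not with $\tanh$, GELU or SiLU. Residual networks are universal with every bounded nondecreasing activation. This suggests a design rule:
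\begin{quotation}
\noindent\emph{With a smooth saturating activation, impose the Lipschitz constraint on residual blocks rather than on single weight matrices.}
\end{quotation}

Section \ref{sec:related} discusses earlier work, and Section \ref{sec:prelim} recalls classical facts. Section \ref{sec:frame} defines the hypothesis spaces. Section \ref{sec:main} states the results, Section \ref{sec:proofs} proves them, and Section \ref{sec:concl} lists what remains open.

\section{Related Works}\label{sec:related}

Bartlett et al.\ \cite{bft} bound the covering numbers of chain-like networks by the product of the spectral norms and a sum of $(2,1)$-norms. He et al.\ \cite{hlt} and Graf et al.\ \cite{graf} extend this approach to residual networks. These bounds need control of additional norms or of the size of the network. When only the spectral product is bounded and the size is arbitrary, the best earlier bound known to us is the one for all Lipschitz functions, used by von Luxburg and Bousquet \cite{lb}.

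Anil et al.\ \cite{anil} show that spectrally normalized networks with monotone activations cannot represent $|x|$ exactly. This does not rule out approximation. Indeed, Goujon \cite{goujon} proves that spectrally normalized ReLU networks are dense in the $1$-Lipschitz maps, and Murari et al.\ \cite{murari26} prove a vector-valued universality theorem that also covers these networks. Our criterion contains the ReLU case. The planar folding step in Section \ref{sec:pf-margin} is a variant of the one in \cite{murari26}.

Huster et al.\ \cite{huster} and Neumayer et al.\ \cite{neumayer} bound the second-order variation of ReLU networks uniformly in depth, under constraints on the $\ell_\infty$ operator norms. This is the closest precedent for our smoothness bound. For ReLU it has no spectral analogue, by \cite{goujon}.

Meunier et al.\ \cite{meunier} and Sherry et al.\ \cite{sherry} develop the nonexpansive residual blocks that we use. Their approximation power with ReLU is studied in \cite{murari25,depth}. Lin and Jegelka \cite{lj} and Ren and Lim \cite{ren} separate residual from chain-like networks when the width is restricted. Our separation holds at all widths.

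Several ideas come from other fields. Beurling and Deny \cite{bd} characterize the quadratic forms that decrease under every contraction of the line. Bourdaud and Meyer \cite{bm} show that $u\mapsto|u|$ is bounded on $H^s$ for $0\le s<3/2$, and Musina and Nazarov \cite{mn} show that it increases the seminorm of sign-changing functions when $1<s<3/2$. Unlimited depth requires a bound with constant exactly one, and we know of no earlier such bound for $\tanh$ with $s>1$. Our duality proof moves a Gram matrix along a segment in small steps. We borrow this idea from the treatment of the quantum adversary bound by Belovs and Yolcu \cite{by}.

\section{Preliminary}\label{sec:prelim}

Vectors carry the Euclidean norm. For an affine map $A$, we write $\|A\|$ for the spectral norm of its linear part, and we call $A$ a contraction if $\|A\|\le1$. The input domain is $\Omega=[0,1]^d$. For $1<s<2$, $C^s$ and $H^s$ consist of the restrictions to $\Omega$ of functions in the H\"older and $L^2$-Sobolev spaces on $\R^d$. The $\eps$-covering number is denoted by $\cN$. Constants $c,C>0$ may change from line to line. They may depend on $d$ and on the exponents involved, but never on depth or width.

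We use two classical results. All balls are centered at zero.

\begin{lemma}[Entropy of smoothness classes; see \cite{kt,et}]\label{lem:entropy}
Let $\mathcal F$ be a ball of $C^s$ or $H^s$ with $1<s<2$, or a ball of bounded Lipschitz functions, in which case $s=1$. Then $\log\cN(\mathcal F,\eps,L^2)\asymp\eps^{-d/s}$ as $\eps\to0$. For $d=1$ the same holds in $L^\infty$.
\end{lemma}

Consider $n$ independent samples $y_i=f(x_i)+\xi_i$, with $x_i$ uniform on $\Omega$ and independent standard Gaussian noise $\xi_i$. The minimax risk over $\mathcal F$ is
\[
\mathfrak M_n(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_{L^2}^2 .
\]

\begin{lemma}[Minimax rates; see \cite{stone,yb}]\label{lem:minimax}
If $\mathcal F$ is a class from Lemma \ref{lem:entropy} intersected with a ball of $L^\infty$, then $\mathfrak M_n(\mathcal F)\asymp n^{-2s/(2s+d)}$.
\end{lemma}

A weight $w\ge0$ on $\R$ is \emph{doubling} if there is $D\ge1$ such that $\int_Iw\le D\int_{I'}w$ whenever $I,I'$ are adjacent intervals of equal length. The zero weight counts as doubling.

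\section{Stem-Vine Framework}\label{sec:frame}

The activation $\sigma:\R\to\R$ acts coordinatewise. We assume that its best Lipschitz constant is $1$. Any other positive constant can be moved into the next weight matrix, which gives the usual product of norms and Lipschitz constants. The logistic sigmoid normalizes to $2+2\tanh(t/2)$, so it has the same hypothesis spaces as $\tanh$. Biases are allowed throughout.

Following \cite{hlt}, a \emph{stem-vine network} is a chain of layers together with further chains that join its vertices. We allow any finite directed acyclic graph with one source and one sink. Each edge carries an affine map or $\sigma$, and each vertex adds its incoming signals. The \emph{gain} of a source-to-sink path is the product of $\|A\|$ over its affine edges. The gain of the network is the sum of the gains of these paths. This is the Lipschitz bound given by the triangle inequality. We write $\cH_V(P)$ for the functions computed by stem-vine networks of gain at most $P$.

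A \emph{chain-like network} has no vines:
\[
f=A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_0 .
\]
We write $\cH_C(P)$ for these functions when $\prod_l\|A_l\|\le P$.

If $\sigma$ is nondecreasing, a \emph{block} is a map
\begin{equation}\label{eq:block}
B(h)=h-\tau W^{T}\sigma(Wh+b),\qquad \tau>0,\quad\tau\|W\|^2\le2 .
\end{equation}
The triangle inequality charges up to $3$ for a block, but a block is $1$-Lipschitz \cite{meunier,sherry}; see also \eqref{eq:decomp}. A \emph{residual network} is a map $A_1\circ B_L\circ\cdots\circ B_1\circ A_0$ with $A_0,A_1$ affine. We write $\cH_R(P)$ for these functions when $\|A_0\|\|A_1\|\le P$.

Depth and width are arbitrary in all three classes, and all their members are $P$-Lipschitz. A bar denotes closure under uniform convergence on $\Omega$. A superscript $0$ selects the real-valued members with $|f(0)|\le P$. An architecture is \emph{universal} if $\clH(1)$ is the set of all $1$-Lipschitz maps $\Omega\to\R^k$, for all $d$ and $k$.

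\section{Generalization Bound}\label{sec:main}

We first describe the hypothesis spaces for a general activation. We then compute their covering numbers for the sigmoid and derive generalization bounds.

\subsection{Hypothesis Spaces for a General Activation}

Let $\mathcal U$ be a vector space of real functions that contains the constants and is closed under $u\mapsto\sigma(u)$. A quadratic form $Q\ge0$ on $\mathcal U$ is \emph{admissible} if
\[
Q(1)=0\qquad\text{and}\qquad Q(\sigma(u))\le Q(u)\quad\text{for all }u\in\mathcal U .
\]
We write $Q(u,v)$ for its bilinear form. For vector-valued $F$ we put $Q(F)=\sum_iQ(F_i)$.

\begin{theorem}[Duality]\label{thm:dual}
Suppose that $\sigma$ is not affine. For continuous $f:\Omega\to\R^k$ and $P>0$, the following are equivalent:
\begin{enumerate}
\item[(i)] $f\in\clH_C(P)$;
\item[(ii)] $f\in\clH_V(P)$;
\item[(iii)] $Q(f)\le P^2Q(\id)$ for every finite $X\subset\Omega$ and every admissible $Q$ on $\R^X$.
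\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec:pf-dual}. The equivalence of (i) and (ii) confirms the view of \cite{hlt} when vines are charged by the triangle inequality. The next theorem shows what changes when cancellation is taken into account.

\begin{theorem}[Universality Criterion]\label{thm:univ}
\leavevmode
\begin{enumerate}
\item[(a)] Chain-like networks are universal if and only if at least one of the weights $1-\sigma'$ and $1+\sigma'$ is not doubling.
\item[(b)] For nondecreasing $\sigma$, residual networks are universal if and only if at least one of the weights $1-\sigma'$ and $\sigma'$ is not doubling.
\end{enumerate}
When universality fails, the function $|x_1-\tfrac12|$ is not in $\clH(1)$.
\end{theorem}

The proof is in Section \ref{sec:pf-univ}. Without norm constraints, the corresponding condition is that $\sigma$ is not a polynomial \cite{leshno}.

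For ReLU, leaky ReLU and hard $\tanh$, the weight $1-\sigma'$ vanishes on an interval but not identically. For softplus it decays exponentially on one side. None of these weights is doubling, so both architectures are universal.

For $\tanh$, and for GELU and SiLU after normalization, the slope has a single nondegenerate maximum at some $t_0$. We have $1-\sigma'\asymp\min\{1,(t-t_0)^2\}$ and $1+\sigma'\asymp1$. Both weights are doubling, so chain-like networks are not universal.

If $\sigma$ is bounded and nondecreasing, then $\sigma'$ is not doubling: compare $[-R,R]$ with $[R,3R]$ as $R\to\infty$. Residual networks are then universal.

\subsection{Covering Bound for Sigmoid Networks}

For the rest of Section \ref{sec:main}, $\sigma=\tanh$. The following inequality provides the admissible form that determines the exponent.

\begin{theorem}[Contraction Inequality]\label{thm:contract}
For smooth $u:\R\to\R$ with $u'$ compactly supported, let
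\[
E(u)=\int_\R|\xi|^{1/3}\,|\widehat{u'}(\xi)|^2\,d\xi
\]
be the squared $\dot H^{7/6}$ seminorm. Then $E(\tanh u)\le E(u)$.
\end{theorem}

The proof is in Section \ref{sec:pf-contract}. Because the constant is one, the inequality can be applied at every layer without loss. Our main theorem says that it accounts for all the smoothness of the hypothesis space.

\begin{theorem}[Smoothness and Covering Numbers]\label{thm:main}
For every $s\in(7/6,2)$ there are $c=c(s,d)>0$ and $C=C(d)$ such that, for real-valued functions and every $P>0$,
\begin{equation}\label{eq:sandwich}
\{f:\|f\|_{C^s}\le cP\}\ \subseteq\ \clH_C(P)=\clH_V(P)\ \subseteq\ \{f:\|f-f(0)\|_{H^{7/6}}\le CP\}.
\end{equation}
In contrast, $\clH_R(P)$ is the set of all $P$-Lipschitz functions. Consequently, as $P/\eps\to\infty$,
\begin{equation}\label{eq:cover}
\log\cN(\cH^0_C(P),\eps,L^2)=(P/\eps)^{6d/7+o(1)},\qquad
\log\cN(\cH^0_R(P),\eps,L^2)\asymp(P/\eps)^{d}.
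\end{equation}
\end{theorem}

The proof is in Section \ref{sec:pf-main}. The left inclusion shows that $7/6$ cannot be increased, either in the right inclusion or in Theorem \ref{thm:contract}.

\begin{remark}
The exponent can be guessed as follows. Near zero, $\tanh$ subtracts a multiple of $u^3$ from $u$. The profile whose cube is linear is $x^{1/3}$. The formal $\dot H^s$ pairing of $x^{1/3}$ with $x$ is scale invariant when $2s-1=4/3$, that is, when $s=7/6$. Both inclusions in \eqref{eq:sandwich} are proved using this profile.
\end{remark}

\subsection{Generalization Bound for Sigmoid Networks}

\begin{theorem}[Generalization Bound]\label{thm:gen}
\leavevmode
\begin{enumerate}
\item[(a)] $\mathfrak M_n(\cH^0_C(1))=n^{-7/(7+3d)+o(1)}$, while $\mathfrak M_n(\cH^0_R(1))\asymp n^{-2/(2+d)}$.
\item[(b)] Fix $0<\lambda\le P$ and $\delta\in(0,1)$. Draw $n$ independent examples from any distribution on $\Omega\times\{\pm1\}$. With probability at least $1-\delta$, every $f\in\cH^0_V(P)$ satisfies
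\[
\Pr\{yf(x)\le0\}\le\frac{\#\{i:y_if(x_i)\le\lambda\}}{n}+C\sqrt{\frac{(P/\lambda)^{d-1/7}+\log(1/\delta)}{n}} .
\]
For $\cH^0_R(P)$, no such bound holds with an exponent smaller than $d$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec:pf-gen}. The larger hypothesis space of residual networks thus has a statistical cost. Its benefit is a larger margin, which is already available to small networks.

\begin{theorem}[Margin Separation]\label{thm:margin}
Let $N=2^\ell$ with $\ell\ge2$. Define the margin of $f:[0,1]\to\R$ as $\min_{0\le i\le N}(-1)^if(i/N)$.
\begin{enumerate}
\item[(a)] Every $f\in\cH_V(1)$ has margin at most $CN^{-7/6}$. The supremum of the margin over $\cH_C(1)$ is $N^{-7/6+o(1)}$.
\item[(b)] Some $f\in\cH_R(1)$, with $O(\ell^4)$ one-neuron blocks acting on $\R^2$, has margin at least $1/(16N)$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec:pf-margin}. To match the margin in (b), a chain-like network of any depth and width needs a norm product of at least $c\,2^{\ell/6}$.

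\subsection{Practical Implementation}

In a chain-like sigmoid network, any regularizer that bounds the product of the spectral norms also bounds a Sobolev norm of order $7/6$. Spectral normalization is one example, and weight decay at a fixed depth is another. This helps when the target is smooth. It is an obstacle when the network must range over all $1$-Lipschitz functions, as a Wasserstein critic must, and more layers or neurons cannot remove it. Theorem \ref{thm:univ} offers two remedies: use the blocks \eqref{eq:block}, or use an activation such as hard $\tanh$ that keeps its largest slope on an interval. These statements concern representation, and we make no claim about training.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of the Duality Theorem}\label{sec:pf-dual}

\begin{lemma}\label{lem:prop}
If $Q$ is admissible on $\mathcal U$, $F\in\mathcal U^d$ and $f\in\cH_V(P)$, then $Q(f\circ F)\le P^2Q(F)$.
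\end{lemma}

\begin{proof}
The matrix $G=(Q(F_i,F_j))$ is positive semidefinite, and adding constants does not change $Q$. So an affine map with linear part $A$ changes $Q(F)=\operatorname{tr}G$ to $\operatorname{tr}(AGA^T)\le\|A\|^2Q(F)$. Applying $\sigma$ does not increase $Q$, and $\sqrt Q$ satisfies the triangle inequality. The claim follows by induction over the vertices.
\end{proof}

Write $\sigma_r(t)=r\sigma(t/r)$ for $r>0$. Call a map \emph{elementary} if it is an affine contraction or has the form $(t,z)\mapsto(\sigma_r(t),z)$ on $\R\times\R^j$.

\begin{lemma}\label{lem:elem}
Every composition of elementary maps is a locally uniform limit of maps in $\cH_C(1)$.
\end{lemma}

\begin{proof}
The class $\cH_C(1)$ consists of $1$-Lipschitz maps and is closed under composition. So it suffices to treat $(t,z)\mapsto(\sigma_r(t),z)$. Let $\sigma$ be differentiable at $t_0$, and let $J(t,z)=(t,z/\sqrt n,\dots,z/\sqrt n)$ with $n$ copies of $z$. This is an isometry. Apply $J/r$, add $t_0$ to the copies, apply $\sigma$, subtract $\sigma(t_0)$ from the copies, and apply $rJ^T$. The resulting network has gain one and computes
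\[
\Big(\sigma_r(t),\ r\sqrt n\,\big[\sigma\big(t_0+z/(r\sqrt n)\big)-\sigma(t_0)\big]\Big).
\]
As $n\to\infty$ this tends to $(\sigma_r(t),\sigma'(t_0)z)$. We can choose $|\sigma'(t_0)|$ arbitrarily close to $1$ and correct the sign in the last matrix.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dual}]
Clearly (i) implies (ii), and (ii) implies (iii) by Lemma \ref{lem:prop}. Assume (iii), and rescale so that $P=1$. Fix a finite $X\subset\Omega$ and $\eta\in(0,1)$. We show that $\sqrt{1-\eta}\,f$ agrees on $X$ with a composition of elementary maps. Such compositions are $1$-Lipschitz. Taking finer sets $X$ and smaller $\eta$ therefore makes $f$ a uniform limit of them, and Lemma \ref{lem:elem} gives (i).

\emph{(1) Reachable Gram matrices.} For $u\in\R^X$, let $\bar u$ be $u$ minus its mean. For vector-valued $F$ on $X$, put $\Gamma(F)=\sum_i\bar F_i\bar F_i^T$, viewed as an operator on the mean-zero vectors. If $\Gamma(F')\preceq\Gamma(F)$, then $F'=A\circ F$ for an affine contraction $A$. Indeed, the linear map $\sum_xa_x\bar F(x)\mapsto\sum_xa_x\bar F'(x)$ is then well defined and has norm at most one.

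Let $\mathcal S$ be the set of all $\Gamma(F)$ with $F$ a composition of elementary maps. Suppose that $\Gamma\in\mathcal S$, $u\in\R^X$, $t>0$ and $t\Gamma(u)\preceq\Gamma$. Choose $Z$ with $\Gamma(Z)=\Gamma-t\Gamma(u)$. An affine contraction leads to $(\sqrt t\,u,Z)$. We may then delete the first coordinate or apply $\sigma_{\sqrt t}$ to it. Hence
\begin{equation}\label{eq:move}
\Gamma-t\Delta\in\mathcal S\qquad\text{for }\Delta=\Gamma(u)\text{ and for }\Delta=\Gamma(u)-\Gamma(\sigma(u)).
\end{equation}

\emph{(2) A positive definite starting point.} Since $\sigma$ is Lipschitz and not affine, it is not a polynomial. By \cite{leshno}, the functions $\sigma(w\cdot x+b)$ have dense span in $C(\Omega)$, so finitely many of them span $\R^X$. If $r^2\sum_i\|w_i\|^2\le\eta$, the map
\[
x\mapsto\big(\sqrt{1-\eta}\,x,\ (r\sigma(w_i\cdot x+b_i))_i\big)
\]
is a composition of elementary maps. Thus $\Gamma_0=(1-\eta)\Gamma(\id)+\Gamma_*\in\mathcal S$ for some $\Gamma_*\succ0$.

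\emph{(3) Moving along a segment.} Let $\mathcal K$ be the convex cone generated by the matrices $\Delta$ in \eqref{eq:move}, over all $u\in\R^X$. Its dual cone is exactly the set of admissible forms. By (iii) and the bipolar theorem, $\Gamma(\id)-\Gamma(f)\in\overline{\mathcal K}$. Hence there is a finite positive combination $\Delta=\sum_it_i\Delta_i$ of generators, coming from vectors $u_i$, such that
\[
\Gamma_0-\Delta\succeq(1-\eta)\Gamma(f)+\Gamma_*/2 .
\]
Every matrix on the segment from $\Gamma_0$ to $\Gamma_0-\Delta$ dominates $\Gamma_*/2$. Starting at $\Gamma_0$, subtract the matrices $t_i\Delta_i/n$ in turn, and repeat this $n$ times. All intermediate matrices are within $O(1/n)$ of the segment. For large $n$ they dominate $\Gamma_*/4$, which dominates every $t_i\Gamma(u_i)/n$. So \eqref{eq:move} applies at each step, and $\Gamma_0-\Delta\in\mathcal S$. One more affine contraction gives $\sqrt{1-\eta}\,f$.
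\end{proof}

\subsection{Proof of the Universality Criterion}\label{sec:pf-univ}

\begin{lemma}\label{lem:rigid}
Every composition of blocks and affine contractions belongs to $\cH_R(1)$. If the affine maps between the blocks are rigid motions, neither the blocks' sizes nor their number need change.
\end{lemma}

\begin{proof}
Pad the input with enough zeros. A linear contraction $A$ can be replaced by the isometry $h\mapsto(Ah,(I-A^TA)^{1/2}h)$, which extends to an orthogonal map of the padded space. Its extra outputs are left unused and are dropped at the end. We are left with blocks and rigid motions. If $O(h)=Uh+c$ is rigid and $B$ is the block \eqref{eq:block}, then $O^{-1}\circ B\circ O$ is the block with parameters $\tau$, $WU$ and $Wc+b$. So all rigid motions can be moved into the output map.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:univ}]
\emph{(1) Doubling prevents universality.} Suppose that $1\pm\sigma'$ are both doubling with constant $D$. If $I$ is the interval between $a$ and $b$, then
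\[
\delta(a,b):=(a-b)^2-(\sigma(a)-\sigma(b))^2=\int_I(1-\sigma')\int_I(1+\sigma').
\]
If $|c-b|\le|a-b|$, the interval between $a$ and $c$ lies in the union of $I$ and its reflection in $b$. Then $\delta(a,c)\le K\delta(a,b)$ with $K=(1+D)^2$. By symmetry, $\delta(a,c)\le K(\delta(a,b)+\delta(b,c))$ for all $a,b,c$. Since $K\ge2$, the form
\[
Q(u)=K\big[(u(0)-u(e_1/2))^2+(u(e_1)-u(e_1/2))^2\big]-(u(0)-u(e_1))^2
\]
is nonnegative, and we have just shown that it is admissible. Now $Q(\id)=K/2-1$, while $Q(|x_1-\frac12|)=K/2$. Lemma \ref{lem:prop} excludes this function from $\clH_C(1)$.

\emph{(2) Failure of doubling gives universality.} Let $Q$ be admissible on $\R^X$ and put $Q_{xy}=Q(1_x,1_y)$. We claim that if $Q_{xy}>0$ for some $x\ne y$, then both weights are doubling.

Let $\phi$ be either of the nondecreasing functions $t\pm\sigma(t)$. By Cauchy--Schwarz, $Q(u,\phi(u))\ge0$ for all $u$. Choose an integer $R$ with $RQ_{xy}>Q_{xx}$, and take $u=b+r1_x-Rr1_y$ with $b\in\R$ and $r\ne0$. Expanding gives
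\[
(RQ_{xy}-Q_{xx})\,|\phi(b+r)-\phi(b)|\le(RQ_{yy}-Q_{xy})\,|\phi(b)-\phi(b-Rr)| .
\]
So the first increment is at most $K'$ times the second, with $K'\ge0$ independent of $b$ and $r$. Applying this at $b,b+r,\dots,b+(R-1)r$ and using monotonicity, we get
\[
|\phi(b+Rr)-\phi(b-Rr)|\le(1+K')^R\,|\phi(b)-\phi(b-Rr)| .
\]
As $r$ may have either sign, $\phi'$ is doubling. This proves the claim.

Now suppose that one weight is not doubling. Then $\sigma$ is not affine, and every admissible form has $Q_{xy}\le0$ for $x\ne y$. Its rows sum to zero, so
\[
Q(f)=\frac12\sum_{x\ne y}|Q_{xy}|\,\|f(x)-f(y)\|^2 .
\]
Every $1$-Lipschitz $f$ therefore satisfies Theorem \ref{thm:dual}(iii) with $P=1$. This proves (a).

\emph{(3) Residual networks.} Put $\tilde\sigma(t)=t-2\sigma(t)$. It has Lipschitz constant $1$, and the weights $1\pm\tilde\sigma'$ are $2(1-\sigma')$ and $2\sigma'$.

Suppose that one of them is not doubling. By step (2) and the proof of Theorem \ref{thm:dual}, every $1$-Lipschitz map is a limit of compositions of elementary maps for $\tilde\sigma$. The map $(t,z)\mapsto(\tilde\sigma_r(t),z)$ is the block with $W=e_1^T/r$, $b=0$ and $\tau=2r^2$. Lemma \ref{lem:rigid} gives universality.

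Suppose instead that both are doubling. Given a block, put $r=\sqrt{\tau/2}$, $V=rW$ and $Y=(I-V^TV)^{1/2}$. Then
\begin{equation}\label{eq:decomp}
B(h)=Y(Yh)+V^T\big(r\tilde\sigma(Vh/r+b)-rb\big).
\end{equation}
So $B$ applies the isometry $h\mapsto(Yh,Vh)$, then a shifted $\tilde\sigma_r$ on some coordinates, and then the adjoint of the isometry. None of these steps increases a form that is admissible for $\tilde\sigma$. The form from step (1) then excludes $|x_1-\frac12|$ from $\clH_R(1)$.
\end{proof}

\subsection{Proof of the Contraction Inequality}\label{sec:pf-contract}

Let $G_0(t)=t$ and $G_1(t)=\tanh t$. Using the real cube root, define for $\gamma\ne0$
\[
w_i(\gamma)=\frac{d}{d\gamma}G_i(\gamma^{1/3}),\qquad
S_i(\gamma)=\iint_{\alpha<\gamma<\beta}\frac{w_i(\alpha)w_i(\beta)-w_i(\gamma)^2}{(\beta-\alpha)^{7/3}}\,d\alpha\,d\beta .
\]
The functions $w_i$ are even, $0<w_1\le w_0$, and $|w_i|+|\gamma w_i'|\le C|\gamma|^{-2/3}$. Use the mean value theorem where $\beta-\alpha\le|\gamma|/2$, and the size bound elsewhere. This shows that the integral converges absolutely and that
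\begin{equation}\label{eq:Sdecay}
|S_i(\gamma)|\le C|\gamma|^{-5/3}.
\end{equation}
We first find the signs of $S_0$ and $S_1$, and then reduce the theorem to them.

\begin{lemma}\label{lem:sign}
For all $\gamma\ne0$ we have $S_0(\gamma)=0$ and $S_1(\gamma)\ge0$.
\end{lemma}

\begin{proof}
Drop the index $i$. Since $S$ is even, take $\gamma>0$. If the integral defining $S$ is restricted to $\beta-\alpha>\eta$, its derivative in $\gamma$ is
\[
w(\gamma)\int_\eta^\infty\frac{w(\gamma+b)-w(\gamma-b)-2bw'(\gamma)}{b^{7/3}}\,db .
\]
This converges locally uniformly on $(0,\infty)$ as $\eta\to0$. Hence $S'=wT$, where
\[
T(\gamma)=\int_\R\sgn(x-\gamma)\,\frac{w(x)-p(x)}{|x-\gamma|^{7/3}}\,dx,\qquad p(x)=w(\gamma)+w'(\gamma)(x-\gamma).
\]

We compute $T$ by a contour integral. Put $\zeta=e^{i\pi/3}$. Continue $w$ from the positive axis to the upper half-plane by
\[
\tilde w(z)=\tfrac13z^{-2/3}G'(z^{1/3}),\qquad 0\le\arg z\le\pi .
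\]
Here $G'$ is holomorphic and bounded on the sector $0\le\arg t\le\pi/3$. Consider $(\tilde w(z)-p(z))(\gamma-z)^{-7/3}$, with $\arg(\gamma-z)\in[-\pi,0]$. It is $O(|z|^{-2/3})$ at zero, $O(|z-\gamma|^{-1/3})$ at $\gamma$, and $O(|z|^{-4/3})$ at infinity. By Cauchy's theorem its integral over the real line vanishes.

Let $I_-$ and $I_+$ be the integrals of $(w-p)|x-\gamma|^{-7/3}$ over $(0,\gamma)$ and $(\gamma,\infty)$. Since $e^{7\pi i/3}=\zeta$, we obtain
\[
\int_{-\infty}^0\frac{\tilde w-p}{(\gamma-x)^{7/3}}\,dx+I_-+\zeta I_+=0 .
\]
Multiply by $2\zeta$ and take real parts. As $2\re\zeta=1$ and $2\re\zeta^2=-1$, this gives
\[
T(\gamma)=I_+-I_--\int_{-\infty}^0\frac{w-p}{(\gamma-x)^{7/3}}\,dx=\int_{-\infty}^0\frac{2\re(\zeta\tilde w)-w}{(\gamma-x)^{7/3}}\,dx .
\]
At $x=-t^3$ we have $w=G'(t)/(3t^2)$ and $\zeta\tilde w=-\zeta^2G'(\zeta t)/(3t^2)$. Put
\[
H(t)=G(t)+2\re\big(\zeta G(\zeta t)\big).
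\]
Substituting, and then integrating by parts with $H(0)=0$, we get
\[
T(\gamma)=-\int_0^\infty\frac{H'(t)\,dt}{(\gamma+t^3)^{7/3}}=-7\int_0^\infty\frac{t^2H(t)\,dt}{(\gamma+t^3)^{10/3}} .
\]

For $G(t)=t$ we have $H=0$. So $S_0$ is constant on $(0,\infty)$, and it vanishes by \eqref{eq:Sdecay}.

For $G=\tanh$, use the expansion $\tanh t=\sum_{j\ge0}2t/(c_j+t^2)$ with $c_j=\pi^2(j+\frac12)^2$. Summing over the cube roots of unity $\omega$ gives, for $t\ge0$,
\[
H(t)=\sum_{j\ge0}\sum_{\omega^3=1}\frac{2\omega t}{c_j+\omega t^2}=\sum_{j\ge0}\frac{6t^5}{c_j^3+t^6}\ge0 .
\]
So $S_1$ is nonincreasing on $(0,\infty)$. It tends to zero by \eqref{eq:Sdecay}, and is therefore nonnegative.
\end{proof}

\begin{lemma}[Level crossings]\label{lem:cross}
Let $v\in C^1(\R)$, $\alpha<\beta$ and $t>0$. The set of $x$ for which both $\alpha$ and $\beta$ lie strictly between $v(x)$ and $v(x+t)$ has measure at most
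\[
\int_{\{\alpha<v<\beta\}}\Big(\frac{t|v'(z)|}{\beta-\alpha}-1\Big)_+dz .
\]
\end{lemma}

\begin{proof}
Call a bounded component $J$ of $\{\alpha<v<\beta\}$ a crossing if $v$ equals $\alpha$ at one end and $\beta$ at the other. For every $x$ in the set, $[x,x+t]$ contains a crossing. A given crossing $J$ lies in $[x,x+t]$ for a set of $x$ of measure $(t-|J|)_+$. Since $\int_J|v'|\ge\beta-\alpha$, the part of the integral over $J$ is at least $(t-|J|)_+$. The crossings are disjoint, so we may sum over them.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:contract}]
By Plancherel's theorem and scaling in $t$, $E(u)$ is a fixed positive multiple of
\[
\tilde E(u)=\int_0^\infty t^{-10/3}\int_\R\Big[t^2u'(x)^2-(u(x+t)-u(x))^2\Big]\,dx\,dt .
\]
Put $v=u^3$, $g=\tanh u$, and
\[
\kappa(\alpha,\beta)=w_0(\alpha)w_0(\beta)-w_1(\alpha)w_1(\beta)\ge0 .
\]
Since $u=G_0(v^{1/3})$ and $g=G_1(v^{1/3})$, we have
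\[
(u(x+t)-u(x))^2-(g(x+t)-g(x))^2=2\iint\kappa(\alpha,\beta)\,d\alpha\,d\beta ,
\]
where the integral is over the pairs $\alpha<\beta$ between $v(x)$ and $v(x+t)$. Integrate in $x$. By Tonelli's theorem and Lemma \ref{lem:cross}, the result is at most
\begin{equation}\label{eq:crossed}
2\int_{\{v\ne0\}}\iint_{\alpha<v(z)<\beta}\kappa(\alpha,\beta)\Big(\frac{t|v'(z)|}{\beta-\alpha}-1\Big)_+d\alpha\,d\beta\,dz .
\end{equation}
The set $\{v=0\}$ was omitted because $v'=0$ on it.

Next, $u'^2-g'^2$ equals $\kappa(v,v)v'^2$ where $v\ne0$, and it vanishes where $v=0$. Also, for all $\gamma$ and all $r\ge0$,
\[
2\iint_{\alpha<\gamma<\beta}\Big(\frac r{\beta-\alpha}-1\Big)_+d\alpha\,d\beta=r^2 .
\]
So $t^2\int(u'^2-g'^2)$ equals \eqref{eq:crossed} with $\kappa(v(z),v(z))$ in place of $\kappa(\alpha,\beta)$.

Subtract the two expressions, multiply by $t^{-10/3}$, and integrate in $t$. For $a\ge0$ we have $\int_0^\infty t^{-10/3}(ta-1)_+dt=\frac9{28}a^{7/3}$. Therefore
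\begin{align*}
\tilde E(u)-\tilde E(g)&\ge\frac9{14}\int_{\{v\ne0\}}|v'|^{7/3}\iint_{\alpha<v<\beta}\frac{\kappa(v,v)-\kappa(\alpha,\beta)}{(\beta-\alpha)^{7/3}}\,d\alpha\,d\beta\,dz\\
&=\frac9{14}\int_{\{v\ne0\}}|v'|^{7/3}\big(S_1(v)-S_0(v)\big)\,dz .
\end{align*}
This is nonnegative by Lemma \ref{lem:sign}.

It remains to justify the last exchange of integrals. The function $e=w_0-w_1$ equals $\frac13(\tanh(y)/y)^2$ at $y=\gamma^{1/3}$, so $|e|+|\gamma e'|\le C$. Moreover $\kappa(\alpha,\beta)=w_0(\alpha)e(\beta)+e(\alpha)w_1(\beta)$. The splitting used for \eqref{eq:Sdecay} now gives
\[
\iint_{\alpha<\gamma<\beta}\frac{|\kappa(\gamma,\gamma)-\kappa(\alpha,\beta)|}{(\beta-\alpha)^{7/3}}\,d\alpha\,d\beta\le\frac C{|\gamma|}.
\]
Since $|v'|^{7/3}/|v|=3^{7/3}|u|^{5/3}|u'|^{7/3}$ is integrable, Fubini's theorem applies.
\end{proof}

\subsection{Proof of the Covering Bound for Sigmoid Networks}\label{sec:pf-main}

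The equality in \eqref{eq:sandwich} is Theorem \ref{thm:dual}, and the description of $\clH_R(P)$ is Theorem \ref{thm:univ}(b). Taking closures does not affect the orders of covering numbers, and $f(0)$ can be adjusted through the output bias. So \eqref{eq:cover} follows from Lemma \ref{lem:entropy} once the two inclusions are proved. By scaling we take $P=1$.

\begin{proof}[Proof of the right inclusion in \eqref{eq:sandwich}]
Let $f\in\cH_V(1)$. Fix $\chi\in C_c^\infty(\R)$ with $\chi(t)=t$ on $[-1,2]$. For $x'\in[-1,2]^{d-1}$, put $u(t)=f(\chi(t),x')-f(0,x')$. Theorem \ref{thm:contract} says that $E$ is admissible, so $E(u)\le E(\chi)$ by Lemma \ref{lem:prop}. Also $|u|\le|\chi|$. Hence
\begin{equation}\label{eq:line}
\|u\|_{H^{7/6}(\R)}\le C .
\end{equation}
The same holds in every coordinate direction.

Take $\varphi\in C_c^\infty((-1,2))$ equal to $1$ on $[0,1]$, and put $\tilde f(x)=(f(x)-f(0))\prod_i\varphi(x_i)$. By \eqref{eq:line}, the restriction of $\tilde f$ to each axis-parallel line has $H^{7/6}(\R)$ norm at most $C$. Since $(1+\|\xi\|^2)^{7/6}\le C\sum_i(1+\xi_i^2)^{7/6}$, Plancherel's theorem gives $\|\tilde f\|_{H^{7/6}(\R^d)}\le C$. The bound passes to uniform limits by weak compactness.
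\end{proof}

\begin{proof}[Proof of the left inclusion in \eqref{eq:sandwich}]
Let $X\subset\Omega$ be finite, and let $Q$ be admissible on $\R^X$ with $Q(\id)\le1$. Write $q=\sqrt Q$. By Theorem \ref{thm:dual} and homogeneity, it suffices to prove $q(f)\le C\|f\|_{C^s}$ with $C$ independent of $X$ and $Q$. Fix $a\in(1/3,1/2]$ such that
\[
s_0:=\tfrac12+2a<s .
\]

\emph{(1) A product rule.} We claim that every $F\in C_c^\infty(\R)$ satisfies
\begin{equation}\label{eq:smooth}
q(F(u))\le C_F\,q(u)\qquad\text{for all }u\in\R^X .
\end{equation}
Choose a real even Schwartz function $\psi$ with $\hat\psi\in C_c^\infty(\R\setminus\{0\})$ and $\int_0^\infty\hat\psi(\xi)\widehat{\sigma'}(\xi)\,d\xi/\xi=1$. Put $\psi_r(t)=r\psi(rt)$. Calder\'on's reproducing formula for $F'$, integrated from $0$ to $t$, reads
\[
F(t)-F(0)=\int_0^\infty\!\!\int_\R(F'*\psi_r)(b)\,\big[\sigma(r(t-b))-\sigma(-rb)\big]\,db\,\frac{dr}r .
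\]
Admissibility gives $q(\sigma(r(u-b)))\le rq(u)$. So \eqref{eq:smooth} holds with $C_F=\int_0^\infty\|F'*\psi_r\|_{L^1}dr$. This is finite because the integrand is $O(\min\{1,r^{-2}\})$.

Choosing $F(t)=t^2$ on $[-1,1]$ gives $q(u^2)\le C\|u\|_\infty q(u)$. Apply this to $u/\|u\|_\infty\pm v/\|v\|_\infty$ and subtract the squares. We obtain
\begin{equation}\label{eq:product}
q(uv)\le C\big(\|u\|_\infty q(v)+\|v\|_\infty q(u)\big).
\end{equation}

For $\omega\in\R^d$ define
\[
m(\omega)=Q(\cos(\omega\cdot x))+Q(\sin(\omega\cdot x))=\sum_{x,y\in X}Q_{xy}\cos(\omega\cdot(x-y)),
\]
and put $m_i(t)=m(te_i)$. By \eqref{eq:smooth}, $m_i(t)\le C$ for $|t|\le3$. By \eqref{eq:product} and the addition formulas, $m(\omega)\le C\sum_im_i(\omega_i)$.

\emph{(2) High frequencies.} As $\eta\to0$,
\[
Q(\eta u)-Q(\tanh(\eta u))=\tfrac23\eta^4Q(u,u^3)+O(\eta^6).
\]
Hence $Q(u,u^3)\ge0$ for every $u$. For $p>0$, expand
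\[
U_p(\theta):=\sgn(\sin\theta)|\sin\theta|^p=\sum_{j\ge1\text{ odd}}b_j(p)\sin j\theta .
\]
Here $b_1(p)>0$. Integrating the derivative of $\sin^{p+1}\theta\,\sin((j+1)\theta)$ over $[0,\pi]$ gives
\[
(j+2+p)\,b_{j+2}(p)=(j-p)\,b_j(p).
\]
Since $a<1<3a<3$, it follows that for odd $j\ge3$,
\[
b_j(a)\asymp j^{-1-a},\qquad -b_j(3a)\asymp j^{-1-3a}.
\]

Take $u(x)=U_a(tx_i+\theta)$, so that $u^3=U_{3a}(tx_i+\theta)$. Averaging $Q(u,u^3)\ge0$ over $\theta$ gives $\sum_jb_j(a)b_j(3a)m_i(jt)\ge0$. Only the first coefficient is positive. Therefore
\[
\sum_{j\text{ odd}}j^{-2-4a}\,m_i(jt)\le C\,m_i(t).
\]
Integrating over $t\in[1,3]$ gives $\sum_{j\text{ odd}}j^{-3-4a}\int_j^{3j}m_i\le C$. For each $t\ge1$, the interval $[t/3,t]$ contains at least $t/6$ odd integers. As $2+4a=1+2s_0$, we conclude that
\[
\int_1^\infty m_i(t)\,t^{-1-2s_0}\,dt\le C .
\]
Put $M=d+2$. For $0<h\le1$, this bound and step (1) yield
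\begin{equation}\label{eq:trace}
\int_{\R^d}\frac{m(\omega/h)}{(1+\|\omega\|^2)^M}\,d\omega\le C\sum_i\int_0^\infty\frac{m_i(t/h)}{(1+t)^4}\,dt\le Ch^{-2s_0}.
\end{equation}
In the last step we split the integral at $t=h$ and used $(1+t)^{-4}\le t^{-1-2s_0}$.

\emph{(3) Functions of one scale.} Give $H^M(\R^d)$ the norm $\|g(h\,\cdot)\|_{H^M}$. Its reproducing kernel is
\[
K_h(x,y)=(2\pi)^{-d}\int_{\R^d}\frac{\cos(\omega\cdot(x-y)/h)}{(1+\|\omega\|^2)^M}\,d\omega .
\]
Since $M$ is an integer, smooth functions $g_c$ with disjoint supports are orthogonal in this space. If their norms are at most $C$, Bessel's inequality gives $\sum_cg_cg_c^T\preceq CK_h$ as matrices on $X$. Pairing with $Q$ and using \eqref{eq:trace}, we get
\begin{equation}\label{eq:bessel}
\sum_cQ(g_c)\le Ch^{-2s_0}.
\end{equation}

Now let $g$ satisfy $\|g(h\,\cdot)\|_{C^M(\R^d)}\le1$. Choose $\varphi\in C_c^\infty((-1,1)^d)$ with $\sum_{c\in\mathbb Z^d}\varphi(x-c)^2=1$, and put $\varphi_c(x)=\varphi(x/h-c)$. Let $c$ range over one residue class modulo $2\mathbb Z^d$, so that the supports are disjoint. For any signs $\epsilon_c$,
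\[
\sum_c\varphi_c^2\,g=\Big(\sum_c\epsilon_c\varphi_c\Big)\Big(\sum_c\epsilon_c\varphi_c\,g\Big),
\]
and both factors are bounded by $1$. Apply \eqref{eq:product}, square, and average over independent uniform signs. By \eqref{eq:bessel},
\[
Q\Big(\sum_c\varphi_c^2g\Big)\le C\sum_c\big[Q(\varphi_c)+Q(\varphi_cg)\big]\le Ch^{-2s_0}.
\]
Adding the $2^d$ residue classes gives $q(g)\le Ch^{-s_0}$.

\emph{(4) Summing the scales.} Let $f\in C^s(\R^d)$, and let $\chi_j$ be a fixed even mollifier rescaled to width $2^{-j}$. Write $f=\sum_{j\ge0}f_j$, with $f_0=f*\chi_0$ and $f_j=f*(\chi_j-\chi_{j-1})$. The kernels $\chi_j-\chi_{j-1}$ and their derivatives annihilate affine functions, so
\[
\|f_j(2^{-j}\,\cdot)\|_{C^M}\le C2^{-js}\|f\|_{C^s}.
\]
By step (3), $q(f)\le C\sum_j2^{-j(s-s_0)}\|f\|_{C^s}\le C\|f\|_{C^s}$.
\end{proof}

\subsection{Proof of the Generalization Bound}\label{sec:pf-gen}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
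(a) The classes are uniformly bounded, so we may restrict to bounded estimators. The risk of such an estimator is continuous in $f$ under uniform convergence. Hence a class and its closure have the same minimax risk. Now apply Theorem \ref{thm:main} and Lemma \ref{lem:minimax}.

(b) Choose at most $C(P/\lambda)^{d-1}$ unit segments in $\Omega$, parallel to $e_1$, such that every point of $\Omega$ is within $\lambda/(8P)$ of one of them. By \eqref{eq:line}, the restrictions of $\cH_V^0(P)$ to a segment have $H^{7/6}$ norm at most $CP$. By Lemma \ref{lem:entropy}, they are covered by $\exp(C(P/\lambda)^{6/7})$ uniform balls of radius $\lambda/8$.

Two hypotheses that share a ball on every segment differ by at most $\lambda/2$ on $\Omega$. So there is a uniform $\lambda/2$-cover of size $\exp(C(P/\lambda)^{d-1/7})$. If $g$ in this cover is within $\lambda/2$ of $f$, then
\[
1\{yf(x)\le0\}\le1\{yg(x)\le\lambda/2\}\le1\{yf(x)\le\lambda\}.
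\]
Hoeffding's inequality and a union bound over $g$ give the stated bound.

For residual networks, let $\lambda<P/4$. Take $x$ uniform on a grid of spacing $4\lambda/P$, with $K\asymp(P/\lambda)^d$ points, and let $y=1$. Given a sample of size $n=\lfloor K/2\rfloor$, assign the value $2\lambda$ to the sampled points and $-2\lambda$ to the others. This extends to a $P$-Lipschitz function bounded by $2\lambda$. A close approximation in $\cH_R^0(P)$ has no margin errors on the sample and has test error at least $1/2$. Letting $P/\lambda\to\infty$ rules out every exponent below $d$.
\end{proof}

\subsection{Proof of the Margin Separation}\label{sec:pf-margin}

\begin{proof}[Proof of Theorem \ref{thm:margin}]
(a) Suppose that $f\in\cH_V(1)$ has margin $\lambda>0$. On adjacent grid intervals, the averages of $f'$ differ by at least $4\lambda N$. Theorem \ref{thm:main}, the integral form of the $H^{1/6}$ seminorm, and Jensen's inequality give
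\[
C\ge\int_0^1\!\!\int_0^1\frac{(f'(x)-f'(y))^2}{|x-y|^{4/3}}\,dx\,dy\ge\frac{N-1}{N^2}\Big(\frac N2\Big)^{4/3}(4\lambda N)^2 .
\]
Thus $\lambda\le CN^{-7/6}$. Conversely, for each $s\in(7/6,2)$, \eqref{eq:sandwich} shows that $cN^{-s}\cos(\pi Nx)\in\clH_C(1)$.

(b) \emph{(1) Projections from sigmoid blocks.} For an integer $M\ge1$, put
\[
B_r(t)=t-r-r\tanh(t/r-M).
\]
This is a block followed by a translation. It is nondecreasing and satisfies
\[
\min\{t,0\}-2re^{-2M}\le B_r(t)\le t,\qquad B_r(t)\le t-r\quad\text{if }t\ge Mr .
\]
For $i=1,\dots,M$ in turn, apply $B_r$ with $r=2^{-i}/M$, repeated $M$ times. Starting from $t\le1$, the value after stage $i$ is at most $\min\{t,2^{-i}\}$. The final value is at least $\min\{t,0\}-2e^{-2M}$. So $M^2$ blocks approximate $\min\{t,0\}$ within $2^{-M}$. Applied along the normal, they approximate the projection onto any half-plane bounded by a line through the origin, with the same error on the unit disc.

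\emph{(2) Folds from projections.} Put $\theta_i=i\pi/(2\ell)$. Project in turn onto the half-planes $\{\arg z\in[\theta_i,\theta_i+\pi]\}$ for $i=1,\dots,\ell$. This turns the positive horizontal ray to the vertical, shrinks it by $\mu=\cos^\ell(\pi/(2\ell))$, and fixes the negative horizontal ray. The $\ell$ mirror-image projections do the same to the negative ray and fix the vertical one. After a rotation, the composition maps $(t,0)$ to $(\mu|t|,0)$. Since $-\log(\cos\theta)/\theta^2$ increases on $(0,\pi/2)$, we have $\mu^\ell\ge\cos^4(\pi/4)=1/4$.

\emph{(3) The classifier.} Define $z_0(x)=x$ and $z_j=|z_{j-1}-2^{-j}|$. Then $z_\ell-1/(2N)$ has margin $1/(2N)$. Using $\ell$ folds, with a shift by $\mu^{j-1}2^{-j}$ before the $j$-th, we compute $\mu^\ell(z_\ell-1/(2N))$. Its margin is at least $1/(8N)$, and all intermediate points lie in the unit disc.

Replace each of the $2\ell^2$ projections as in step (1), with $M=3\ell+5$. All the maps are $1$-Lipschitz, so the total error is at most $2\ell^22^{-M}\le1/(16N)$. By Lemma \ref{lem:rigid}, the result belongs to $\cH_R(1)$ and has $2\ell^2M^2=O(\ell^4)$ one-neuron blocks on $\R^2$.
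\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}

Whether residual connections enlarge a norm-bounded hypothesis space depends on how they are charged and on the activation. When charged by the triangle inequality, they never enlarge its closure. With nonexpansive blocks and the sigmoid, they lower the smoothness exponent from $7/6$ to $1$ and raise the entropy exponent from $6d/7$ to $d$. No increase in the depth or width of a chain-like network closes this gap.

Several questions remain. Our duality argument does not bound the size of the approximating chain-like network, and we have not removed the $o(1)$ in \eqref{eq:cover}. We do not claim that the distribution-free exponent $d-1/7$ is optimal for $d\ge2$. For GELU and SiLU, Theorem \ref{thm:univ} shows that chain-like networks are not universal, but their smoothness exponents are not determined here.

\begin{thebibliography}{99}

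\bibitem{anil} C. Anil, J. Lucas, and R. Grosse. Sorting out Lipschitz function approximation. In \emph{ICML}, 2019.

\bibitem{bft} P. L. Bartlett, D. J. Foster, and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. In \emph{NeurIPS}, 2017.

\bibitem{by} A. Belovs and D. Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003, 2023.

\bibitem{bd} A. Beurling and J. Deny. Espaces de Dirichlet. I. Le cas \'el\'ementaire. \emph{Acta Mathematica}, 99, 1958.

\bibitem{bm} G. Bourdaud and Y. Meyer. Fonctions qui op\`erent sur les espaces de Sobolev. \emph{Journal of Functional Analysis}, 97, 1991.

\bibitem{depth} Depth bounds for 1-Lipschitz neural networks. Preprint, arXiv:2612.49038.

\bibitem{et} D. E. Edmunds and H. Triebel. \emph{Function Spaces, Entropy Numbers, Differential Operators}. Cambridge University Press, 1996.

\bibitem{goujon} A. Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762, 2026.

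\bibitem{graf} F. Graf, S. Zeng, B. Rieck, M. Niethammer, and R. Kwitt. On measuring excess capacity in neural networks. In \emph{NeurIPS}, 2022.

\bibitem{hlt} F. He, T. Liu, and D. Tao. Why ResNet works? Residuals generalize. arXiv:1904.01367, 2019.

\bibitem{resnet} K. He, X. Zhang, S. Ren, and J. Sun. Deep residual learning for image recognition. In \emph{CVPR}, 2016.

\bibitem{huster} T. Huster, C.-Y. J. Chiang, and R. Chadha. Limitations of the Lipschitz constant as a defense against adversarial examples. In \emph{ECML PKDD Workshops}, 2018.

\bibitem{kt} A. N. Kolmogorov and V. M. Tikhomirov. $\eps$-entropy and $\eps$-capacity of sets in function spaces. \emph{Uspekhi Matematicheskikh Nauk}, 14, 1959.

\bibitem{leshno} M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6, 1993.

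\bibitem{lj} H. Lin and S. Jegelka. ResNet with one-neuron hidden layers is a universal approximator. In \emph{NeurIPS}, 2018.

\bibitem{lb} U. von Luxburg and O. Bousquet. Distance-based classification with Lipschitz functions. \emph{Journal of Machine Learning Research}, 5, 2004.

\bibitem{meunier} L. Meunier, B. Delattre, A. Araujo, and A. Allauzen. A dynamical system perspective for Lipschitz neural networks. In \emph{ICML}, 2022.

\bibitem{murari25} D. Murari, T. Furuya, and C.-B. Sch\"onlieb. Approximation theory for 1-Lipschitz ResNets. arXiv:2505.12003, 2025.

\bibitem{murari26} D. Murari, T. Furuya, and C.-B. Sch\"onlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560, 2026.

\bibitem{mn} R. Musina and A. I. Nazarov. A note on truncations in fractional Sobolev spaces. \emph{Bulletin of Mathematical Sciences}, 9, 2019.

\bibitem{neumayer} S. Neumayer, A. Goujon, P. Bohra, and M. Unser. Approximation of Lipschitz functions using deep spline neural networks. arXiv:2204.06233, 2022.

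\bibitem{ren} J. Ren and L.-H. Lim. Low-dimensional topology of deep neural networks. arXiv:2606.31856, 2026.

\bibitem{sherry} F. Sherry, E. Celledoni, M. J. Ehrhardt, D. Murari, B. Owren, and C.-B. Sch\"onlieb. Designing stable neural networks using convex analysis and ODEs. \emph{Physica D}, 463, 2024.

\bibitem{stone} C. J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics}, 10, 1982.

\bibitem{yb} Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics}, 27, 1999.

\end{thebibliography}
\end{document}
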